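\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,mathtools}
\newdefinition{theorem}{Theorem}
\newdefinition{lemma}{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newproof{proofA}{Proof of Theorem \ref{thm:agreement}}
\newproof{proofB}{Proof of Theorem \ref{thm:list}}
\newproof{proofC}{Proof of Theorem \ref{thm:resets}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\qedw}{\hfill$\square$}
\newcommand{\qedb}{\hfill$\blacksquare$}

\begin{document}
\begin{frontmatter}

\title{List-Decodable Concurrent Learning for Polynomial Models with Mostly Corrupted Datasets: A Lifted Matrix Flow Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study concurrent learning (CL) when most datasets are arbitrarily corrupted, so that the best possible output is a short list of estimates. The model is polynomial in $n$ unknown parameters that lie in a known ball. We show that one smooth matrix differential equation tracks how long the data have agreed with each candidate parameter. It does so for all candidates and all data signals, up to a small fraction of the elapsed time and a change of tolerance. Consequently, for any given $g>0$, a finite bank of these equations produces a list that approaches every parameter whose noise-free datasets excite each direction during a fraction $g$ of the gain-weighted time. The remaining data and the order of arrival are arbitrary, and no dataset needs to be sufficiently rich. Convergence is exponential, hyperexponential, or in prescribed time, according to the gain. The rate in gain-weighted time, the list size, and the number of states depend only on $n$, $g$, and the degree, although the last two grow at least exponentially with $n$. If the excitation is global and recurrent, and bounds on richness and noise are known, a version with resets has an ultimate error linear in the noise bound and a list of size $O(g^{-n})$ for fixed $n$ and degree. This order is optimal.
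\end{abstract}
\end{frontmatter}

\section{Introduction}

Concurrent learning (CL) replaces persistence of excitation by a richness condition on recorded data \cite{CJ}. When the data are stored remotely and queried one dataset at a time, the estimator must also cope with datasets that have been tampered with. Ochoa and Poveda \cite{OP} studied this situation for a gradient algorithm with dynamic gains, and obtained hyperexponential (HE) and prescribed-time (PT) convergence to a neighborhood of the true parameter. Their result needs individually rich datasets to be active during a fraction of the time that approaches one as their richness decreases or the corruption grows. The size of the neighborhood also grows with the corruption.

This raises a basic question: how little of the data needs to be genuine? Once corrupted datasets dominate, they can imitate a different parameter, and no single estimate is reliable. One can still ask for a short \emph{list} that contains a good estimate. With unlimited memory, one would record for every candidate $\theta$ the time during which the data agreed with $\theta$, and then look for the peaks of this function. That is an infinite-dimensional filter, whereas limited memory is the reason for storing the data remotely.

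In this paper we show that a finite-dimensional equation,
\[
\dot\Sigma=-\mu\,\Sigma(\Sigma+D)^{-1}\Sigma,
\]
can replace that filter. Here $\mu$ is the gain and $D$ is the matrix of the current dataset, lifted to a space of polynomials of fixed degree. Theorem~\ref{thm:agreement} states that $\Sigma$ encodes the agreement times of all candidates, up to a small fraction of the elapsed time and a change of tolerance. It makes no assumption on the data, and the required degree does not depend on the horizon or on the number of switches.

Theorem~\ref{thm:list} deduces that \emph{any positive fraction $g$ of genuine, exciting data suffices} to place an accurate estimate on a list of bounded size. The model may be nonlinear in the parameter, provided that it is polynomial. The genuine datasets may all be rank deficient, and they may arrive in a single burst. Without noise, the algorithm needs to know only the degree of the model, the number $g$, and a ball containing the parameter. With noise, its total gain must be limited. Under stronger excitation and more prior knowledge, Theorem~\ref{thm:resets} uses resets to obtain a linear noise gain and a list of optimal order. These results establish what finite-dimensional CL can achieve. The dimensions they require are too large for direct implementation.

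Section 2 fixes the notation. Section 3 describes the algorithm and states the results, which are proved in Section 4. Section 5 gives an example showing how long the list must be, and Section 6 concludes.

\emph{Related Work:} Learning with lists goes back to \cite{BBV,CSV}. Efficient list-decodable regression \cite{KKK,RY,DJKS} is performed offline, under distributional assumptions on the genuine data. Recent streaming estimators \cite{KL,BCC} return one estimate, under probabilistic models of the attack. Recursive algebraic identification of switched systems \cite{Vidal} uses polynomial lifts, but assumes that all samples come from a bounded number of models. Three general methods apply to worst-case data. Random sampling \cite{FB} can fail with positive probability. Grids of counters \cite{DH} grow with the desired accuracy. The deterministic summaries of \cite{BCEG} grow polylogarithmically with the number of datasets received, which is unbounded in the PT setting.

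Several ingredients of our construction have precedents. The infinite-dimensional filter is the weighted majority algorithm \cite{LW}, and Theorem~\ref{thm:agreement} is a geometric counterpart of frequent-item counting \cite{MG,MAE}. The vector field is built from a parallel sum \cite{AD}, and the output is the reciprocal of a Christoffel-type function \cite{LP}. Normalizing data in the current metric is the idea behind Tyler's estimator, whose recovery threshold is studied in \cite{Zhang,LZ}; see also \cite{HM}. Polynomial lifts were used for list decoding in \cite{Sudan} and for subspace recovery with perturbed outliers in \cite{BCPV}. The use of dynamic gains and dilated activation times follows \cite{OP}. The main new step is Lemma~\ref{lem:key}, which controls the flow under arbitrary switching.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm, $|x|_{\cL}$ for the distance from $x$ to a set $\cL$, and $A[p]\coloneqq p^\top Ap$ for a symmetric matrix $A$. The restriction of this quadratic form to a subspace $U$, expressed in an orthonormal basis, is $A|_U$.

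\emph{Polynomials:} Fix integers $n,d\ge1$. Let $\cP_j$ be the space of real polynomials on $\R^n$ of degree at most $jd$. A polynomial $p$ is identified with its coefficient vector, whose Euclidean norm is $\|p\|$. Given an integer $k\ge3$, let $m(\theta)$ be the vector of monomials with $p(\theta)=m(\theta)^\top p$ for all $p\in\cP_k$, and set
\begin{equation}\label{eq:constants}
N\coloneqq\dim\cP_k=\binom{n+kd}{n},\qquad \Lambda\coloneqq\ln(Nk)>2,\qquad \varepsilon_k\coloneqq\frac{10\Lambda^2}{k}.
\end{equation}
Since $N\le(kd+1)^n$, we have $\varepsilon_k\to0$ as $k\to\infty$. We use three known facts.
\begin{enumerate}
\item[(F1)] The common zero set in $\R^n$ of polynomials of degree at most $e\ge1$ has at most $e(2e-1)^{n-1}$ connected components \cite{Milnor}. Any two points of a component are joined within it by a continuous path that is differentiable except at finitely many points \cite{BPR}.
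\item[(F2)] Any $M$ polynomials of degree at most $2d$ on $\R^n$ realize at most $CM^n$ sign patterns, where $C=C(n,d)$ \cite{BPR}.
\item[(F3)] Suppose that a family of measurable subsets of a probability space has at most $CM^n$ traces on any $M$ points. Then every subfamily whose pairwise symmetric differences have measure at least $g$ has at most $C'g^{-n}$ members, where $C'=C'(C,n)$ \cite{Haussler,Mustafa}. (The statement for uniform measures on finite sets gives the general one by sampling.)
\end{enumerate}

\emph{Dynamic Gains:} A gain is a continuous function $\mu:[0,T)\to\R_{>0}$, where $T\le\infty$. For measurable $\cT\subset[0,T)$, define
\[
|\cT|_\mu\coloneqq\int_{\cT}\mu(t)\,dt,\qquad S(t)\coloneqq|[0,t]|_\mu .
\]
We call $S(t)$ the dilated time. A bound proportional to $e^{-\lambda S(t)}$ expresses exponential convergence when $\mu$ is constant, HE convergence when $\mu(t)=e^{t/\Upsilon}$ with $\Upsilon>0$, and PT convergence when $\mu(t)=T/(T-t)$ with $T<\infty$.

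\section{List-Decodable Concurrent Learning with Switching Datasets}

\subsection{The Estimation Problem}

The unknown parameter $\theta^\star\in\R^n$ is scaled so that $|\theta^\star|\le1$. Measurements follow a model $\psi(\theta,t)$ with $\psi(\cdot,t)\in\cP_1$. A sample $\psi_a$ recorded at time $t_a$ gives the residual $\psi(\cdot,t_a)-\psi_a$. We therefore define a \emph{dataset} to be a vector $f=(f^1,\dots,f^\ell)$ of elements of $\cP_1$, scaled so that $\|f\|^2\coloneqq\sum_a\|f^a\|^2\le1$. For instance, a dataset $(\Phi,\Psi)$ as in \cite{OP} corresponds to $d=1$ and a multiple of $f(\theta)=\Phi\theta-\Psi$, whether or not $\Phi$ is symmetric or semidefinite.

A \emph{data signal} is any measurable map $t\mapsto f_t$ into the set of datasets. At time $t$ the algorithm has access only to $f_t$. Our results hold for every data signal, so they cover attackers who know $\theta^\star$ and the state of the algorithm.

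\begin{definition}\label{def:support}(Supported Parameter)
Let $g,\alpha\in(0,1]$ and $\nu\ge0$. A point $\theta^\star$ of the unit ball is \emph{$(g,\alpha,\nu)$-supported} on an interval $\cT$ if, for every unit vector $v$,
\begin{equation}\label{eq:local}
\big|\{t\in\cT:\ |f_t(\theta^\star)|\le\nu,\ |\nabla f_t(\theta^\star)v|\ge\alpha\}\big|_\mu\ge g|\cT|_\mu .
\end{equation}
It is \emph{globally $(g,\alpha,\nu)$-supported} on $\cT$ if, for every $\theta$ with $|\theta|\le2$,
\begin{equation}\label{eq:global}
\big|\{t\in\cT:\ |f_t(\theta^\star)|\le\nu,\ |f_t(\theta)-f_t(\theta^\star)|\ge\alpha|\theta-\theta^\star|\}\big|_\mu\ge g|\cT|_\mu .
\end{equation}
\end{definition}

Here $\nabla f_t$ is the Jacobian, $\alpha$ is a level of richness, and $\nu$ bounds the noise in the genuine datasets. Different directions may be excited by different datasets, and nothing is assumed about the remaining times. Condition \eqref{eq:global} implies \eqref{eq:local}: take $\theta=\theta^\star+v/j$ and pass to the upper limit of the corresponding sets as $j\to\infty$. The two conditions coincide when $d=1$.

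\subsection{The Lifted Flow}

For $h\in\cP_1$, let $M_h:\cP_{k-1}\to\cP_k$ be the matrix of multiplication by $h$. The \emph{lifted data matrix} of a dataset is $D(f)\coloneqq\sum_aM_{f^a}M_{f^a}^\top$. The \emph{lifted flow} and its output are
\begin{equation}\label{eq:flow}
\dot\Sigma=-\mu(t)\,\Sigma\big(\Sigma+D(f_t)\big)^{-1}\Sigma,\quad\Sigma(0)=I\in\R^{N\times N},\qquad J(\theta,t)\coloneqq\Sigma(t)[m(\theta)].
\end{equation}
The output is a polynomial in $\theta$ of degree at most $2kd$.

Given $g\in(0,1]$, let $k\ge3$ be the smallest integer with $\varepsilon_k\le g/4$, so that $k=O(n^2g^{-1}\ln^2(2nd/g))$. Put
\begin{equation}\label{eq:design}
K\coloneqq\lceil4/g\rceil,\qquad\eta\coloneqq\frac{g}{8k+8},\qquad\lambda\coloneqq\eta^K .
\end{equation}
The \emph{list estimator} runs $K$ copies of \eqref{eq:flow}, with gains $\eta^i\mu$ and outputs $J_i$ for $i=0,\dots,K-1$. Its list $\cL(t)$ contains one arbitrary point from each connected component of the critical set of each $J_i(\cdot,t)$.

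\subsection{Main Results}

For a tolerance $r\ge0$, define the \emph{agreement time} of a candidate $\theta$ by
\[
\cA_r(\theta,t)\coloneqq\big|\{t'\in[0,t]:\ |f_{t'}(\theta)|\le r\}\big|_\mu .
\]
The first result shows that $-\ln J$ approximates this function.

\begin{theorem}\label{thm:agreement}
For each $k\ge3$ there is $c_1=c_1(n,d,k)>0$ such that, for every gain and every data signal, \eqref{eq:flow} has a unique solution on $[0,T)$, and
\begin{equation}\label{eq:sandwich}
c_1\,r^{2k+2}\,e^{-\varepsilon_kS(t)}\,e^{-\cA_r(\theta,t)}\ \le\ J(\theta,t)\ \le\ c_1^{-1}\big(\nu^2+e^{-\cA_\nu(\theta,t)}\big)
\end{equation}
for all $t\in[0,T)$, $|\theta|\le2$, $r\in(0,1]$, and $\nu\ge0$.\qedw
\end{theorem}

\begin{theorem}\label{thm:list}
For each $g\in(0,1]$ there is $c_2=c_2(n,d,g)>0$ such that the list estimator has the following properties, for every gain, data signal, and time $t$.
\begin{enumerate}
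\item[(a)] The list $\cL(t)$ has at most $K(4kd)^n$ points.
\item[(b)] If $\theta^\star$ is $(g,\alpha,\nu)$-supported on $[0,t]$, with $\nu\le e^{-\eta S(t)}$ and $e^{-\lambda S(t)}\le c_2\alpha^2$, then
\begin{equation}\label{eq:listbound}
|\theta^\star|_{\cL(t)}\le\frac4\alpha\,e^{-\lambda S(t)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}(HE and PT Convergence)
Let $\nu=0$ and $S(t)\to\infty$ as $t\to T$. If $\theta^\star$ is $(g,\alpha,0)$-supported on $[0,t]$ for all sufficiently late $t$, then \eqref{eq:listbound} gives exponential, HE, or PT convergence with no residual error. The activation-time condition of \cite{OP} says that sufficiently rich datasets are active for a dilated time of at least $(1-1/\tau_a)S(t)-T_0$. Thus every $\tau_a>1$ is covered, with any $g<1-1/\tau_a$, whatever the richness and the size of the corruption.\qedw
\end{remark}

\begin{remark}(Bounded Gains)
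For a constant gain, $g$ is a fraction of \emph{real} time. Given a deadline $t_f$ and a noise bound $\nu\in(0,1)$, take $\mu=\ln(1/\nu)/(\eta t_f)$. If $\theta^\star$ is $(g,\alpha,\nu)$-supported on $[0,t_f]$ and $\nu^{\lambda/\eta}\le c_2\alpha^2$, the error at $t_f$ is at most $4\nu^{\lambda/\eta}/\alpha$. This holds even if all the genuine data come first and the attacker controls the rest of the interval. The exponent $\lambda/\eta$ is very small, and Theorem~\ref{thm:list} gives no guarantee once $S(t)>\ln(1/\nu)/\eta$.\qedw
\end{remark}

Resets remove these two restrictions when the excitation is global and recurrent.

\begin{theorem}\label{thm:resets}
There are $C=C(n,d)$ and $c_3=c_3(n,d,g)>0$ with the following property. Let $g,\alpha\in(0,1]$, $\nu\ge0$, and $S_\ast>0$ be given, with $e^{-\lambda S_\ast}\le c_3\alpha^2$. Then there is an estimator with resets whose number of states depends only on $(n,d,g)$, whose list $\cL(t)$ has at most $Cg^{-n}$ points, and which satisfies
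\begin{equation}\label{eq:iss}
|\theta^\star|_{\cL(t)}\le\max\big\{2^{\,1-S(t)/(2S_\ast)},\ e^{\eta S_\ast}\nu\big\}\qquad\text{for all }t\in[0,T),
\end{equation}
whenever $\theta^\star$ is globally $(g,\alpha,\nu)$-supported on every interval of dilated length $S_\ast$.\qedw
\end{theorem}

\section{Analysis}

We work in the dilated time $s=S(t)$. Thus $\mu\equiv1$, datasets are indexed by $s\in[0,S]$, and a prime denotes $d/ds$.

The difficult part of Theorem~\ref{thm:agreement} is the lower bound. We must show that datasets which disagree with $\theta$ cannot make $J(\theta)$ small, in whatever order they arrive. The next lemma provides a certificate: a product of at most $k$ of their residuals on which $\Sigma^{-1}$ grows slowly.

\begin{lemma}\label{lem:key}
Let $S>0$ and $\cH\subset\cP_1\setminus\{0\}$. Let $B$ be an absolutely continuous symmetric $N\times N$ matrix function on $[0,S]$ with $B(0)=I$. Suppose that for almost every $s$, either $B'(s)=0$ or there is $h\in\cH$ such that
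\begin{equation}\label{eq:sub}
0\le B'(s)[p]\le B(s)[p-hu]\qquad\text{for all }p\in\cP_k,\ u\in\cP_{k-1}.
\end{equation}
Then there is a product $w$ of at most $k$ elements of $\cH$, possibly empty and possibly with repetitions, such that
\[
B(S)[w]\le\exp\big(9\Lambda^2S/k+4\Lambda^2\big)\,\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Taking $u=0$ gives $0\preceq B'\preceq B$. Hence $B$ is nondecreasing and $B(S)\preceq e^SI$. Put $A(s)\coloneqq B(s)-I$. For a subspace $U\subset\cP_k$ and $x\ge0$, define
\[
H(U,x)\coloneqq\ln\det\big(I+e^{-x}A(S)|_U\big)\ge0 .
\]
In particular, $H(\cP_k,0)\le NS$.

\emph{Step 1: A determinant inequality.} Let $w$ be a product of $j<k$ elements of $\cH$. Set $U\coloneqq w\cP_{k-j}$ and, for $h\in\cH$,
\[
U_h\coloneqq wh\,\cP_{k-j-1}\subset U\cap h\cP_{k-1}.
\]
We claim that, for all $x\ge0$ and $y>0$,
\begin{equation}\label{eq:det}
H(U,x+y)\le S\Big(Ne^{-y}+\frac1y\sup_{h\in\cH}\big(H(U,x)-H(U_h,x)\big)\Big),
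\end{equation}
where an empty supremum is zero.

Fix $s$ and $h$ for which \eqref{eq:sub} holds. On the orthogonal complement of $U_h$ in $U$, define the Schur complement
\[
Z[p]\coloneqq\min_{u\in U_h}\big(I+e^{-x}A(S)\big)[p-u].
\]
Its eigenvalues satisfy $z_i\ge1$, and the Schur determinant formula gives
\begin{equation}\label{eq:schur}
\sum_i\ln z_i=H(U,x)-H(U_h,x).
\end{equation}
We have $B(s)\preceq B(S)\preceq e^x(I+e^{-x}A(S))$ and $U_h\subset h\cP_{k-1}$. Hence \eqref{eq:sub} yields $0\preceq A'(s)|_U\preceq e^x(Z\oplus0)$. List eigenvalues in decreasing order. The eigenvalues $a_i$ of $A'(s)|_U$ then satisfy $a_i\le e^xz_i$ for $i\le\dim U-\dim U_h$, and the others vanish.

Also, $A'(s)\preceq I+A(s)$ gives $e^{x+y}I+A(s)\succeq(e^{x+y}-1)I+A'(s)$. Therefore
\begin{align*}
\frac{d}{ds}\ln\det\big(I+e^{-x-y}A(s)|_U\big)
&=\operatorname{tr}\Big(\big(e^{x+y}I+A(s)|_U\big)^{-1}A'(s)|_U\Big)\\
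&\le\sum_i\frac{a_i}{e^{x+y}-1+a_i}
\le\sum_i\frac{e^xz_i}{e^{x+y}-1+e^xz_i}
\le\sum_i\min\{1,z_ie^{-y}\},
\end{align*}
where the last step uses $e^xz_i\ge1$. For $\zeta\ge0$ we have $\min\{1,e^{\zeta-y}\}\le e^{-y}+\zeta/y$. This follows from convexity when $\zeta\le y$ and is immediate otherwise. Take $\zeta=\ln z_i$ and use \eqref{eq:schur}. The derivative is then at most the factor multiplying $S$ in \eqref{eq:det}. The same is true when $B'(s)=0$. Integrating from $A(0)=0$ proves \eqref{eq:det}.

\emph{Step 2: Choosing the factors.} Let $\delta\coloneqq\Lambda/k$ and $y\coloneqq4\delta S+\Lambda+2$. Start with $w=1$, $U=\cP_k$, and $x=0$. While $H(U,x)>S/k$, make one of the following moves.
\begin{enumerate}
\item[(i)] If some $h\in\cH$ has $H(U_h,x)\le(1-\delta)H(U,x)$, replace $(w,U)$ by $(wh,U_h)$.
\item[(ii)] Otherwise, replace $x$ by $x+y$.
\end{enumerate}
In case (ii), inequality \eqref{eq:det} gives
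\[
H(U,x+y)\le\frac{S}{e^2k}+\frac{\delta S}{y}H(U,x)\le\frac12H(U,x).
\]
After $j$ moves of type (i) and $l$ moves of type (ii), we thus have $H(U,x)\le NSe^{-\delta j}2^{-l}$. If another move is required, then $e^{\delta j}2^l<Nk=e^{\Lambda}$. This implies $j<k$, so Step 1 applies and the move is well defined. It also implies $l<\Lambda/\ln2$.

The procedure therefore stops with $j\le k$ and $l\le\Lambda/\ln2+1\le2\Lambda$. At that point $w\in U$. All eigenvalues of $I+e^{-x}A(S)|_U$ are at least one, so each is at most $e^{H(U,x)}\le e^{S/k}$. Hence $B(S)[w]\le e^{x+S/k}\|w\|^2$. Finally, $\Lambda>2$ gives
\[
x+S/k\le2\Lambda\big(4\Lambda S/k+\Lambda+2\big)+S/k\le9\Lambda^2S/k+4\Lambda^2 .
\]
This proves the lemma.\qedb
\end{proof}

\begin{proofA}
The matrix $P\coloneqq\Sigma^{-1}$ obeys
\begin{equation}\label{eq:P}
P'=\big(P^{-1}+D(f_s)\big)^{-1},\qquad P(0)=I .
\end{equation}
The right-hand side is measurable in $s$ and locally Lipschitz in $P\succ0$, uniformly in $s$. Since $0\preceq P'\preceq P$, solutions satisfy $I\preceq P(s)\preceq e^sI$. This gives existence and uniqueness. Fix $\theta$ with $|\theta|\le2$ and write $m=m(\theta)$. Below, $C$ denotes constants that depend only on $(n,d,k)$. The case $S=0$ follows from $1\le|m|\le C$, so let $S>0$.

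\emph{Upper bound.} The vector $M_h^\top m$ equals $h(\theta)$ times a subvector of $m$. Hence $D(f)[m]\le|f(\theta)|^2|m|^2$. By the Cauchy--Schwarz inequality,
\[
J'=-(\Sigma+D)^{-1}[\Sigma m]\le-\frac{J^2}{J+D[m]}\le-J+D[m].
\]
Thus $\max\{J-\nu^2|m|^2,0\}$ never increases, and it decays at least at unit exponential rate whenever $|f_s(\theta)|\le\nu$. It follows that $J\le|m|^2(\nu^2+e^{-\cA_\nu})$.

\emph{Lower bound.} Let $F\coloneqq\{s\in[0,S]:|f_s(\theta)|>r\}$ and $\cH\coloneqq\{h\in\cP_1:\|h\|\le1,\ h(\theta)>r\}$. For $s\in F$, put
\[
h_s\coloneqq\sum_a\frac{f_s^a(\theta)}{|f_s(\theta)|}\,f_s^a .
\]
Then $h_s(\theta)=|f_s(\theta)|$, and Cauchy--Schwarz gives $h_s\in\cH$ and $D(f_s)\succeq M_{h_s}M_{h_s}^\top$. By \eqref{eq:P} and the Woodbury identity,
\begin{equation}\label{eq:variational}
P'[p]\le\big(P^{-1}+M_{h_s}M_{h_s}^\top\big)^{-1}[p]=\min_{u\in\cP_{k-1}}\big(P[p-h_su]+\|u\|^2\big).
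\end{equation}
A product of nonzero polynomials is nonzero, so compactness gives $\|h\|\|u\|\le C\|hu\|$. Moreover, $\|h\|\ge r/C$ on $\cH$. Hence there is $\kappa=Cr^{-2}$ such that
\[
\|u\|^2\le\kappa\|p-hu\|^2+\kappa\|p\|^2\qquad\text{for all }h\in\cH,\ p\in\cP_k,\ u\in\cP_{k-1}.
\]
For $X\succ0$, define the quadratic form $X_h[p]\coloneqq\min_uX[p-hu]$. It is monotone and positively homogeneous in $X$, and continuous in $(X,h)$ for $h\ne0$. Inequality \eqref{eq:variational} now gives $P'\preceq(P+\kappa I)_{h_s}+\kappa I$ on $F$.

To discount the remaining times, let $Q(s)\coloneqq e^{-a(s)}P(s)$, where $a(s)$ is the measure of $[0,s]\setminus F$. Then, almost everywhere,
\[
Q'\preceq0\quad\text{outside }F,\qquad Q'\preceq(Q+\kappa I)_{h_s}+\kappa I\quad\text{on }F .
\]
Set $\beta\coloneqq1+\kappa(1+S)$ and
\[
B(s)\coloneqq\beta I+\int_{[0,s]\cap F}\big(Q(\sigma)+\kappa I\big)_{h_\sigma}\,d\sigma .
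\]
Integrating the inequalities for $Q'$ gives $Q+\kappa I\preceq B$ on $[0,S]$. Hence $0\preceq B'\preceq B_{h_s}$ on $F$, and $B'=0$ outside $F$, almost everywhere. Lemma~\ref{lem:key} therefore applies to $B/\beta$.

The resulting product $w$ satisfies $w(\theta)\ge r^k$ and $\|w\|\le C$. Since $a(S)=\cA_r$ and $\beta\le Cr^{-2}e^{\Lambda^2S/k}$, we obtain
\[
P(S)[w]\le e^{\cA_r}B(S)[w]\le Cr^{-2}e^{\cA_r+\varepsilon_kS}.
\]
Finally, $w(\theta)^2=(m^\top w)^2\le\Sigma(S)[m]\,P(S)[w]$, which gives the lower bound in \eqref{eq:sandwich}.\qedb
\end{proofA}

The two sides of \eqref{eq:sandwich} use different tolerances, and an attacker can place residuals between them. The bank of gains deals with this: its $K$ ranges of tolerances are disjoint, so one of them contains little data.

In the remaining proofs, $L=L(n,d)\ge1$ is a constant such that all datasets satisfy
\begin{equation}\label{eq:Lip}
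|f(\theta)-f(\vartheta)|\le L|\theta-\vartheta|,\qquad|f(\theta)-f(\vartheta)-\nabla f(\vartheta)(\theta-\vartheta)|\le L|\theta-\vartheta|^2
\end{equation}
on the ball of radius two.

\begin{proofB}
Item (a) follows from (F1), applied to the partial derivatives of each $J_i$.

For (b), take $c_2\coloneqq\min\{1/(25L^2),\,c_1^2/4\}$ and omit the time argument. Define the increasing tolerances $\nu_i\coloneqq e^{-\eta^iS/2}$ for $i=0,\dots,K$. Since $0\le\cA_{\nu_i}(\theta^\star)\le S$, there is $i<K$ with
\begin{equation}\label{eq:band}
\cA_{\nu_{i+1}}(\theta^\star)-\cA_{\nu_i}(\theta^\star)\le S/K\le gS/4 .
\end{equation}
Let $r\coloneqq\nu_{i+1}^2=e^{-\eta^{i+1}S}$ and $\rho\coloneqq4r/\alpha$. The hypotheses give $\nu\le r\le e^{-\lambda S}\le c_2\alpha^2$. Consequently,
\begin{equation}\label{eq:scales}
\rho\le1,\qquad L\rho^2\le r,\qquad r+L\rho\le\sqrt r=\nu_{i+1}.
\end{equation}

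Consider $\theta=\theta^\star+\rho v$ with $|v|=1$. By \eqref{eq:Lip} and \eqref{eq:scales}, every time counted in $\cA_r(\theta)$ is counted in $\cA_{\nu_{i+1}}(\theta^\star)$. The times in the set \eqref{eq:local} are also counted in $\cA_{\nu_{i+1}}(\theta^\star)$. They are not counted in $\cA_r(\theta)$, because at those times
\[
|f_s(\theta)|\ge\alpha\rho-L\rho^2-\nu\ge2r .
\]
Together with \eqref{eq:band}, this yields
\begin{equation}\label{eq:gap}
\cA_r(\theta)\le\cA_{\nu_{i+1}}(\theta^\star)-gS\le\cA_{\nu_i}(\theta^\star)-3gS/4 .
\end{equation}

Apply Theorem~\ref{thm:agreement} to the $i$th copy, for which $S$ and all agreement times are multiplied by $\eta^i$. We have $\nu_i^2=e^{-\eta^iS}$, $r^{2k+2}=e^{-\eta^igS/4}$, and $\varepsilon_k\le g/4$. Hence
\[
J_i(\theta^\star)\le2c_1^{-1}e^{-\eta^i\cA_{\nu_i}(\theta^\star)},\qquad
J_i(\theta)\ge c_1e^{-\eta^i(gS/2+\cA_r(\theta))}.
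\]
By \eqref{eq:gap},
\[
\frac{J_i(\theta)}{J_i(\theta^\star)}\ge\frac{c_1^2}{2}e^{\eta^igS/4}\ge\frac{c_1^2}{2r}>1 .
\]

So $J_i$ exceeds $J_i(\theta^\star)$ on the whole sphere of radius $\rho$ around $\theta^\star$. Its minimum over the enclosed ball is therefore attained at an interior critical point. By (F1), $J_i$ is constant on the component of the critical set containing that point. This component cannot meet the sphere, so it lies inside the ball. Its representative in $\cL$ is within $\rho\le4e^{-\lambda S}/\alpha$ of $\theta^\star$.\qedb
\end{proofB}

\begin{proofC}
The estimator stores a list $\cL$ in the ball of radius two and a radius $\rho$. Initially $\cL=\{0\}$ and $\rho=1$. While $\rho\ge e^{\eta S_\ast}\nu$, it performs rounds made of the following two phases, each of dilated length $S_\ast$. Once this inequality fails, it keeps its list fixed.
\begin{enumerate}
\item[(i)] \emph{Refinement.} For each $c\in\cL$, restart a list estimator in the variable $x=(\theta-c)/\rho$, with the data
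\[
x\mapsto\frac{f_s(c+\rho x)}{\max\{C_1\rho,\ \|f_s(c+\rho\,\cdot)\|\}},
\]
where $C_1=C_1(n,d)\ge1$ is specified below. At the end of the phase, map the resulting lists back to the variable $\theta$. Keep the points in the ball of radius two as candidates.
\item[(ii)] \emph{Pruning.} For a candidate $a$, let $E_a$ be the set of times in this phase at which $|f_s(a)|\le\alpha\rho/4$. Use one timer for each pair of candidates to measure $E_a\triangle E_b$. At the end of the phase, replace $\cL$ by a maximal set of candidates whose pairwise timer values are at least $gS_\ast$, and halve $\rho$.
\end{enumerate}
Whether $s\in E_a$ is decided by the sign of a polynomial in $a$ of degree at most $2d$. By (F2) and (F3), the new list has at most $Cg^{-n}$ points. Together with Theorem~\ref{thm:list}(a), this bounds the numbers of matrices, candidates, and timers in terms of $(n,d,g)$.

We show that each round preserves $|\theta^\star|_{\cL}\le\rho$. Let $c\in\cL$ satisfy $|c-\theta^\star|\le\rho$. Suppose that $|f_s(\theta^\star)|\le\nu$. Since $\nu\le\rho\le1$, the constant term of $f_s(c+\rho\,\cdot)$ has norm at most $(1+L)\rho$, and its other coefficients are $O(\rho)$. Choose $C_1$ so that $\|f_s(c+\rho\,\cdot)\|\le C_1\rho$ in this situation. Then $x^\star\coloneqq(\theta^\star-c)/\rho$ is $(g,\alpha/C_1,e^{-\eta S_\ast})$-supported by the rescaled data during the first phase.

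Take $c_3\coloneqq\min\{c_2/C_1^2,\ 1/(32LC_1)\}$. Theorem~\ref{thm:list} provides a candidate $a$ with
\[
|a-\theta^\star|\le\frac{4C_1\rho}{\alpha}e^{-\lambda S_\ast}\le\frac{\alpha\rho}{8L}.
\]
Since $\eta\ge\lambda$, we also have $\nu\le e^{-\eta S_\ast}\rho\le\alpha\rho/8$. By \eqref{eq:Lip}, the set $E_a$ contains every time of the second phase at which $|f_s(\theta^\star)|\le\nu$.

By maximality, some retained candidate $b$ is such that $E_a\setminus E_b$ has measure less than $gS_\ast$. The set in \eqref{eq:global} for $\theta=b$ is contained in $E_a$ and has measure at least $gS_\ast$, so it meets $E_b$. At a common time $s$,
\[
\alpha|b-\theta^\star|\le|f_s(b)|+|f_s(\theta^\star)|\le\alpha\rho/4+\alpha\rho/8<\alpha\rho/2 .
\]
Thus $|b-\theta^\star|<\rho/2$, as required. At time $t$, either $\rho=2^{-\lfloor S(t)/(2S_\ast)\rfloor}$, or the estimator has stopped with $\rho<e^{\eta S_\ast}\nu$. This proves \eqref{eq:iss}.\qedb
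\end{proofC}

\section{Example}

We show that lists of order $g^{-n}$ are necessary, even with unlimited memory and no noise. Let $\bar q\coloneqq\lfloor1/g\rfloor\ge n$. Choose $\bar q$ hyperplanes $\phi_q^\top\theta=\psi_q$ such that any $n$ of them meet in exactly one point and no $n+1$ of them meet. Rescale $\theta$ so that all $\binom{\bar q}{n}$ vertices lie in the unit ball. Let the data signal cycle through the normalized residuals $\phi_q^\top\theta-\psi_q$, spending the same dilated time on each.

The $n$ hyperplanes through a vertex have independent normals. Hence there is $\alpha\in(0,1]$ such that, for every vertex and every unit vector $v$, some hyperplane through that vertex has $|\phi_q^\top v|\ge\alpha$. This dataset is active during a fraction $1/\bar q\ge g$ of each period. Every vertex is therefore globally $(g,\alpha,0)$-supported on every interval whose dilated length is a multiple of the period.

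The same signal is thus consistent with each vertex being the true parameter, with the other $\bar q-n$ datasets corrupted. A list that approaches the true parameter in all these cases needs at least $\binom{\lfloor1/g\rfloor}{n}$ points. For fixed $n$ and $d$, this matches the order $g^{-n}$ in Theorem~\ref{thm:resets}. The bound in Theorem~\ref{thm:list}(a) is $O(g^{-n-1}\ln^{2n}(2/g))$. When $n\ge2$, no dataset in this example is sufficiently rich, and the corrupted fraction $1-n/\bar q$ tends to one as $g\to0$.

\section{Conclusions}

For polynomial models, one matrix differential equation of fixed dimension tracks the agreement between an arbitrary data signal and every candidate parameter in a bounded region. As a result, any known positive fraction of genuine, exciting, noise-free data suffices for list estimation with HE or PT convergence, regardless of how the other data are corrupted. Under global and recurrent excitation, and with known bounds on richness and noise, resets give a linear noise gain and a list of optimal order.

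Three questions remain open: whether the state dimension can be reduced substantially, whether the noise exponent without resets can be improved, and whether a list of bounded size can adapt to an unknown noise level.

\end{document}
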